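\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\mi}{\mathit{min}}
\newcommand{\ma}{\mathit{max}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{More Energy, Less Throughput:\\ Braess's Paradox in Depletable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a depletable channel, items travel from a source to a sink along arbitrary routes and consume the energy of the nodes they visit. Recharging some nodes can lower the number of items that are sure to be delivered. We call a graph \emph{fragile} if this happens for some charges. For every acyclic graph we determine the worst possible loss factor: it is an integer, given by the minimal separators of the induced subgraphs. The proof extends the acyclic case of the Gallai--Milgram theorem to flows. We then show that fragility of acyclic graphs can be checked in polynomial time. By contrast, it is NP-hard to decide whether the loss factor of an acyclic graph exceeds 2, and whether a graph with cycles is fragile. Finally, we compare fragility with weakness and with vulnerability to the classical Braess's paradox.
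\end{abstract}

\section{Introduction}

\emph{Depletable channels} \cite{cgs09} model networks of battery-powered devices. Every node of a directed graph holds a charge and spends one unit of it for each item that it forwards. As in Iri's uncontrollable flows \cite{Iri98}, nobody plans the routes. The service that a channel guarantees is therefore the least number of items that can leave the source disconnected from the sink.

Cenciarelli, Gorla and Salvo \cite{cgs16} call a graph \emph{weak} if, for some charges, this guarantee is below the maximum flow. They characterize weak graphs and recognize them in polynomial time. They also observe that deleting edges can cure weakness, and liken this to Braess's paradox \cite{Braess}. However, the resource of a depletable channel is the energy on its nodes. So the literal counterpart of the paradox is a different question: \emph{on which graphs can more energy lower the guaranteed throughput, and by how much?}

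Consider Fig.~\ref{fig:ex}(a), and suppose that $u$ and $w$ have charge 1 while $v$ is flat. Every routing delivers two items. Now give one unit of energy to $v$. A single item that follows $s\,u\,v\,w\,t$ exhausts the network, so the recharge has halved the guarantee. We call \emph{fragile} the graphs on which a recharge can do harm.

\begin{figure}[t]
\centering
(a)\quad
$\vcenter{\xymatrix@R=12pt@C=24pt{
 & u \ar[d]\ar[dr] & \\
s \ar[ur]\ar[r]\ar[dr] & v \ar[d]\ar[r] & t \\
 & w \ar[ur] & }}$
\qquad\qquad (b)\quad
$\vcenter{\xymatrix@R=12pt@C=24pt{
 & u \ar[dd]\ar[dr] & \\
s \ar[ur]\ar[dr] & & t \\
 & v \ar[ur] & }}$
\caption{(a) A fragile graph; (b) the Wheatstone graph $W$, which is weak but not fragile.}
\label{fig:ex}
\end{figure}

Weakness does not answer the question. The basic weak graph is the one in Fig.~\ref{fig:ex}(b), but its guarantee is the larger of the charges of $u$ and $v$, which is monotone. Indeed, an edge between two live nodes cannot be switched off, so fragility depends on \emph{induced} subgraphs. This separates it from \emph{vulnerability}, the possibility of Braess's paradox in traffic networks. Vulnerability depends on homeomorphic copies of $W$ and can be checked in polynomial time on all directed graphs \cite{cgs19,MS23}. Chen, Wang and Yu \cite{CWY26} have recently characterized immunity to the strong paradox in general nonatomic congestion games; their criterion concerns equilibrium costs. To our knowledge, fragile graphs have not been studied before.

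Our contributions are the following.

1. In Section~\ref{sec:fragile}, we determine the worst loss factor of every acyclic graph (DAG). The main step is a bound on the guaranteed throughput that contains the acyclic case of the Gallai--Milgram theorem \cite{GM60}.

2. In Section~\ref{sec:check}, we show that fragility of DAGs can be checked in polynomial time. The algorithm counts obstructions by a linear recurrence that can only go wrong when a simpler obstruction exists.

3. In Section~\ref{sec:hard}, we show that the two next problems are NP-hard: deciding whether the loss factor of a DAG exceeds 2, and deciding whether a cyclic graph is fragile.

4. In Section~\ref{sec:compare}, we relate fragility to weakness and vulnerability.

The main text explains the arguments, and the Appendix gives full proofs.

\section{Harmful Energy in Depletable Channels: Fragility}
\label{sec:fragile}

We use the model of \cite{cgs16}. A graph $G=(V,E)$ is finite, directed and simple. It has a source $s$ without incoming edges and a sink $t$ without outgoing edges. Every node lies on an $st$-walk, and $(s,t)\notin E$. The nodes of $I=V\setminus\{s,t\}$ are \emph{inner}. For $U\subseteq I$, we write $G[U]$ for the subgraph induced by $U\cup\{s,t\}$. A \emph{separator} is a set of inner nodes that meets every $st$-walk, and an \emph{mvs} is an inclusion-minimal separator. We write $x\leadsto y$, and say that $x$ \emph{reaches} $y$, if $G$ has a walk from $x$ to $y$, possibly of length 0. An \emph{antichain} of a graph is a set of nodes no two of which are joined by a walk of that graph. A \emph{path} is a walk without repeated nodes.

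A \emph{charge} is a function $\eta:I\to\mathbb N$, and $\eta(F)=\sum_{v\in F}\eta(v)$. A \emph{flow} $\phi$ assigns natural numbers to $st$-walks, and its \emph{value} is their sum. Its \emph{load} $\phi(v)$ counts the visits to $v$ with multiplicity, and must not exceed $\eta(v)$. A node is \emph{saturated} if $\phi(v)=\eta(v)$. The flow is \emph{inhibiting} if the saturated nodes form a separator. We denote by $\mi_\eta$ the least value of an inhibiting flow and by $\ma_\eta$ the largest value of a flow. The charge is \emph{dead} if $\ma_\eta=0$.

\begin{definition}
A graph $G$ is \emph{fragile} if $\mi_\eta>\mi_{\eta'}$ for some charges $\eta\le\eta'$. Its \emph{loss factor} $\rho(G)$ is the supremum of $\mi_\eta/\mi_{\eta'}$ over all $\eta\le\eta'$ with $\eta'$ not dead.
\end{definition}

If $\eta'$ is dead, so is $\eta$. Hence $G$ is fragile if and only if $\rho(G)>1$.

\begin{definition}
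Let $G$ be a DAG. A set $F\subseteq I$ is \emph{independent} if, for some $U\supseteq F$, it is both an mvs and an antichain of $G[U]$. It is \emph{linked} if it is independent and lies on a single $st$-path of $G$.
\end{definition}

Thus the nodes of a linked set work in parallel when the nodes outside $U$ are flat, but one item can visit them all after a recharge. In Fig.~\ref{fig:ex}(a), the set $\{u,w\}$ is linked. Subsets of independent sets are independent, since the unwanted nodes can be removed from $U$.

\begin{theorem}
\label{thm:bound}
For every DAG, every charge $\eta$ and every separator $T$,
\[
\mi_\eta\ \le\ \max\{\eta(F) : F\subseteq T \text{ is independent}\}.
\]
\end{theorem}

For example, take any acyclic digraph, join a new source and a new sink to all its nodes, and let $\eta=1$ and $T=I$. Inhibiting flows are then partitions into paths, and independent sets are sets of pairwise non-adjacent nodes. So we obtain the acyclic case of the Gallai--Milgram theorem: the nodes can be partitioned into at most as many paths as the stability number.

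Dilworth's theorem gives few paths that cover an mvs inside $T$, but these paths may overload other nodes. Avoiding the overloaded nodes changes the mvs to be covered. We break this circle by putting prices on the nodes, letting the set to be covered depend continuously on the prices, and taking a fixed point.

\begin{theorem}
\label{thm:ratio}
For every DAG $G$, the loss factor $\rho(G)$ is the largest size of a linked set. In particular, a DAG is fragile if and only if it has a linked pair.
\end{theorem}

For the upper bound, we apply Theorem~\ref{thm:bound} to the nodes saturated by a minimum inhibiting flow for $\eta'$. For the lower bound, we recharge a path through a linked set.

The nodes of a linked set are pairwise non-adjacent, so $\rho(G)\le\lfloor(|V|-1)/2\rfloor$ for every DAG. Equality holds if the path $u\,v\,w$ of Fig.~\ref{fig:ex}(a) is replaced by a longer one, with all nodes joined to $s$ and $t$.

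\section{Checking Fragility}
\label{sec:check}

In this section $G$ is a DAG with a fixed topological order. Theorem~\ref{thm:ratio} does not by itself give an efficient test. Already in undirected graphs, it is NP-hard to decide whether a given node belongs to an mvs \cite{Kenig}. We first describe linked pairs by paths, which we identify with their sets of nodes.

\begin{definition}
\label{def:witness}
A \emph{witness} consists of distinct inner nodes $a\leadsto b$ with $(a,b)\notin E$, paths $P,Y,X,Q$, and nodes $p\in P$ and $q\in Q$, such that:
\begin{description}
\item[(W0)] $Pa$ is a path from $s$, $bQ$ is a path to $t$, and $pYb$ and $aXq$ are paths;
\item[(W1)] $a$ reaches no node of $Y$, and no node of $X$ reaches $b$;
\item[(W2)] no edge goes from $P\cup Y$ to $X\cup Q$.
\end{description}
The paths $X$ and $Y$ may be empty.
\end{definition}

Let $G^{r}$ be obtained by reversing all edges and exchanging $s$ and $t$. A witness of $G$ is a witness of $G^r$, after exchanging $a,p,P,Y$ with $b,q,Q,X$.

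\begin{theorem}
\label{thm:witness}
A DAG is fragile if and only if it has a witness.
\end{theorem}

Only (W2) is hard to enforce. It asks for paths that avoid forbidden pairs, a problem that is NP-hard in general \cite{GMO76} and polynomial when the pairs do not cross \cite{KP09}. Our pairs may cross, even in graphs that are not fragile. We first restrict the witnesses to be considered, and then count them.

For all nodes $u,v,x,y$, consider the paths from $x$ to $y$ whose interior nodes are neither out-neighbors of $u$ nor in-neighbors of $v$. If there are any, fix a shortest one, $Z(u,v,x,y)$. It has no chords. Let $\ZZ$ consist of the empty path and all subpaths of the fixed paths. For $G^r$ we use the same paths, reversed.

A \emph{frame} fixes $a,b,p,q$ as in Definition~\ref{def:witness}, a path $Z\in\ZZ$ and a type. Its \emph{candidates} are the quadruples $(P,Y,X,Q)$ with $p\in P$ and $q\in Q$ that satisfy (W0), (W1) and the following restrictions.
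\begin{description}
\item[Type 1.] $Y=Z$, and no node of $X\cup Q$ has an in-neighbor in $Z$.
\item[Type 2.] Here $aZq$ must be a path; let $z$ be the last node of $aZ$. Every node of $X$ reaches $z$. No node of $Y$ reaches $z$ or is an in-neighbor of $q$. No node of $Q$ after $q$ has an in-neighbor in $aZ$.
\end{description}
Within a frame, the four paths vary independently.

\begin{theorem}
\label{thm:frames}
If a DAG $G$ is fragile, then some candidate of some frame of $G$ or $G^r$ is a witness.
\end{theorem}

Let $\chi(A,B)$ be 1 if no edge goes from $A$ to $B$, and 0 otherwise. A candidate is a witness if and only if $\chi(A,B)=1$, where $B=X\cup Q$, and $A=P$ for type 1 and $A=P\cup Y$ for type 2. We evaluate $\chi$ by removing nodes from the back of $P$ and $Y$ and from the front of $X$ and $Q$. The pairs $(A,B)$ that arise are called \emph{remainders}.

If $A$ and $B$ are nonempty, we select $u\in A$ and $w\in B$ as follows. In a frame of type 2, as long as part of $Y$ is left, $u$ is its last node and $w$ is the first remaining node of $Q$. In all other cases, $u$ is the last remaining node of $P$ and $w$ is the earliest node of $B$. We then use the first applicable rule:
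\[
\chi(A,B)=
\begin{cases}
1 & \text{(R0) if $A$ or $B$ is empty,}\\
\chi(A-u,B) & \text{(R1) if $u$ is taken from $Y$ and $w=q$,}\\
0 & \text{(R2) if $(u,w)\in E$,}\\
\begin{aligned}&\chi(A-u,B)+\chi(A,B-w)\\[-2pt]&\qquad-\chi(A-u,B-w)\end{aligned} & \text{(R3) otherwise.}
\end{cases}
\]
Rules (R0) and (R2) are always true. Rules (R1) and (R3) are not, but any failure exhibits a simpler witness.

\begin{theorem}
\label{thm:fail}
If a rule is false for some remainder of a frame of a DAG, then the DAG has a witness in which $X$ or $Y$ is empty. If the frame has type 1, this witness has $Y$ empty, and its node $a$ strictly precedes that of the frame.
\end{theorem}

The rules are linear, so they can be summed over exponentially many remainders at once. The \emph{state} of a remainder records the last remaining nodes of $P$ and $Y$ and the first remaining nodes of $X$ and $Q$, with $\bot$ for an exhausted path. The state determines $u$, $w$ and the rule. Summing over all remainders with a given state gives a recurrence on states. The \emph{value} of a frame is the total that this recurrence assigns to its candidates. If no rule fails, it is the number of witnesses among them.

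\begin{algorithm}[t]
\caption{Checking Fragility}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A DAG $G$ with source $s$ and sink $t$
\STATE compute the reachability relation and $\ZZ$
\FORALL{frames of $G$ and of $G^r$ that have a candidate}
\STATE compute the value of the frame by the recurrence on states
\IF{the value is not 0}
\STATE \textbf{return} \textsc{Fragile}
\ENDIF
\ENDFOR
\STATE \textbf{return} \textsc{not Fragile}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:poly}
Algorithm~\ref{alg} decides in polynomial time whether a DAG is fragile.
\end{theorem}

In a graph that is not fragile, all values are exact and equal to 0. In a fragile graph some values may be wrong, but Theorems~\ref{thm:frames} and~\ref{thm:fail} provide one that is exact and positive.

\medskip\noindent
{\bf Analysis\ }
Let $n=|V|$. There are $O(n^6)$ paths in $\ZZ$ and hence $O(n^{10})$ frames. A frame has $O(n^4)$ states, and each equation has $O(n^3)$ terms. The recurrence has depth $O(n)$, so all numbers, exact or not, have $O(n\log n)$ bits. We have not tried to reduce the exponent.

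\section{Beyond the Tractable Case}
\label{sec:hard}

Theorem~\ref{thm:poly} decides whether $\rho(G)>1$ for a DAG. Unless P${}={}$NP, we can neither raise the threshold to 2 nor drop acyclicity.

\begin{theorem}
\label{thm:hardratio}
For DAGs, deciding whether $\rho(G)>2$ is NP-complete. It is even NP-hard to distinguish $\rho(G)\le2$ from $\rho(G)\ge|V|/3$.
\end{theorem}

\begin{theorem}
\label{thm:hardcyclic}
For arbitrary directed graphs, deciding fragility is NP-hard.
\end{theorem}

Both reductions use the standard encoding of satisfiability by a layered graph with forbidden pairs, which goes back to \cite{GMO76}. In the first, a forbidden pair is a shortcut that bypasses a large linked set. In the second, it is a backward edge, which lets a single item circulate until the channel is dead. Linear inapproximability also occurs in the design of traffic networks, where the latency functions are part of the input \cite{Rough06}.

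\section{Comparing Fragility, Weakness, and Vulnerability}
\label{sec:compare}

Recall that $G$ is weak if $\mi_\eta\ne\ma_\eta$ for some $\eta$. By \cite{cgs16}, the following are equivalent for a DAG: it is vulnerable; it has a subgraph homeomorphic to $W$; it has a weak subgraph; it is not two-terminal series-parallel. Let $G^\circ$ be obtained from $G$ by placing a new node on every edge.

\begin{theorem}
\label{thm:compare}
Every fragile graph is weak, and $W$ is weak but not fragile. A DAG $G$ is vulnerable if and only if $G^\circ$ is fragile.
\end{theorem}

So, on DAGs, the two paradoxes coincide once every link has a battery of its own. For resources on edges, Deligkas and Meir \cite{DM18} have studied the sets of edges that lie both on a simple path and in a minimal cut. This is the closest notion to linked sets that we know of. Its direct analogue for nodes describes weakness; the antichain condition in an induced subgraph is what isolates fragility.

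Graphs that are not fragile can be far from series-parallel. By Theorem~\ref{thm:ratio}, they include every DAG whose inner nodes induce a transitive graph. An example is the usual flow network of a bipartite graph. With unit charges, its $\mi_\eta$ is the least size of a maximal matching, which is NP-hard to compute \cite{YG80}.

\section{Conclusion}

We have asked when additional energy harms a depletable channel. For acyclic graphs, we have determined the worst loss exactly and shown that the possibility of a loss can be checked in polynomial time, although its size is hard to approximate.

Three questions remain. Our algorithm has a large exponent, and a decomposition theorem for non-fragile DAGs might give a practical one. The proof of Theorem~\ref{thm:bound} does not find the inhibiting flow efficiently. Finally, for cyclic graphs we have proved hardness but no characterization. It would be interesting to extend Theorem~\ref{thm:bound} to them, since this would contain the full Gallai--Milgram bound.

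\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:fragile}}

Fix a DAG and a separator $T$. A \emph{price vector} is an element $\pi\in[0,1]^I$. Let $U_\pi=\{v\in I:\pi(v)<1/2\}$.

\begin{lemma}
\label{lem:demand}
There is a continuous map $\pi\mapsto y_\pi$ from $[0,1]^I$ to $[0,1]^I$ with the following properties, where $J_\pi=\{v:y_\pi(v)>0\}$.
\begin{enumerate}
\item Every $st$-path whose inner nodes have price 0 contains a node with $y_\pi(v)=1$.
\item $J_\pi\subseteq T$, and every node of $J_\pi$ lies on an $st$-path of $G[U_\pi]$.
\item Every antichain of $G[U_\pi]$ contained in $J_\pi$ is independent.
\end{enumerate}
\end{lemma}

\begin{proof}
List the nonempty subsets of $T$ as $F_1,\dots,F_N$, and put $\varepsilon_i=2^{-i}$. Let $g$ be 1 on $[0,1/2]$, 0 on $[1,\infty)$, and affine in between. Let $y_0$ be the indicator function of $T$. For $v\notin F_i$ put $y_i(v)=y_{i-1}(v)$. For $v\in F_i$ put
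\[
m_i(v)=\min_{\omega\ni v}\ \max\Big\{\max_{u\in\omega}\pi(u),\ \max_{u\in\omega\setminus F_i}y_{i-1}(u)\Big\},
\qquad
y_i(v)=y_{i-1}(v)\,g\big(m_i(v)/\varepsilon_i\big).
\]
Here $\omega$ ranges over $st$-paths, $u$ ranges over inner nodes, and an empty maximum is 0. All these functions are continuous in $\pi$. We claim that, for $0\le i\le N$:
\begin{quote}
$(*_i)$\quad every $st$-path has an inner node $v$ with $\pi(v)\ge\varepsilon_{i+1}$ or $y_i(v)\ge\varepsilon_{i+1}$.
\end{quote}
Statement $(*_0)$ holds because $T$ is a separator. Suppose that $\omega$ violates $(*_i)$, with $i\ge1$. Since $y_i=y_{i-1}$ outside $F_i$, we have $m_i(v)<\varepsilon_i/2$ for all $v\in\omega\cap F_i$. So $y_i=y_{i-1}$ on all of $\omega$, and $\omega$ violates $(*_{i-1})$. The claim follows by induction.

Put $y_\pi=\min\{1,y_N/\varepsilon_{N+1}\}$. Then $(*_N)$ gives property 1, and clearly $J_\pi\subseteq T$.

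Now let $F_i\subseteq J_\pi$. Every $v\in F_i$ has $y_i(v)>0$, hence $m_i(v)<\varepsilon_i\le1/2$. A path $\omega_v$ attaining $m_i(v)$ therefore lies in $G[U_\pi]$, which proves property 2. Let $U$ be the set of inner nodes of the paths $\omega_v$, for $v\in F_i$. We have $\pi<\varepsilon_i$ on $U$ and $y_{i-1}<\varepsilon_i$ on $U\setminus F_i$. By $(*_{i-1})$, the set $F_i$ is a separator of $G[U]$. If $F_i$ is an antichain of $G[U_\pi]$, it is also one of $G[U]$, and each $\omega_v$ meets it only in $v$. So it is an mvs of $G[U]$, which proves property 3.
\qed
\end{proof}

\noindent
{\bf Proof of Theorem~\ref{thm:bound}\ }
Let $\beta$ be the maximum in the statement. Let $\Phi$ be the compact convex set of nonnegative real weightings of the $st$-paths with total weight at most $\beta$. Loads are defined as for flows, but are not constrained. For a price vector $\pi$, put
\[
\Phi(\pi)=\{\phi\in\Phi:\ \eta(v)\,y_\pi(v)\le\phi(v)\le2\beta\,(1-\pi(v))\text{ for all }v\in I\}.
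\]

We first show that $\Phi(\pi)\neq\varnothing$. Order $J_\pi$ by reachability in $G[U_\pi]$, and replace each $v$ by $\eta(v)$ incomparable copies. By Lemma~\ref{lem:demand}, every antichain of this order has at most $\beta$ elements. By Dilworth's theorem \cite{Dil50}, the order splits into at most $\beta$ chains. By Lemma~\ref{lem:demand}(2), each chain lies on an $st$-path of $G[U_\pi]$. Send one unit along each of these paths. The load is at least $\eta$ on $J_\pi$, at most $\beta$ on $U_\pi$, and 0 elsewhere. So this weighting belongs to $\Phi(\pi)$.

For $\phi\in\Phi$, let $\Pi(\phi)$ be the set of price vectors that maximize $\sum_v\pi(v)(\phi(v)-\eta(v))$. The correspondence $(\pi,\phi)\mapsto\Pi(\phi)\times\Phi(\pi)$ on the compact convex set $[0,1]^I\times\Phi$ has a closed graph and nonempty convex values. By Kakutani's theorem \cite{Kak41}, there is a pair with $\pi\in\Pi(\phi)$ and $\phi\in\Phi(\pi)$.

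If $\phi(v)>\eta(v)$, then $\pi(v)=1$ and so $\phi(v)=0$, which is absurd. Hence no load exceeds the charge. Let $S=\{v:\phi(v)=\eta(v)\}$. All inner nodes outside $S$ have price 0. By Lemma~\ref{lem:demand}(1), an $st$-path avoiding $S$ would contain a node with $y_\pi(v)=1$, and such a node is in $S$. So $S$ is a separator.

Finally, split every inner node $v$ into an edge with upper bound $\eta(v)$, and give this edge lower bound $\eta(v)$ if $v\in S$. Bound the total flow by $\beta$. This network has integer bounds and a real solution, hence an integer solution \cite{amo93}. Since $G$ is acyclic, that solution decomposes into $st$-paths. It saturates $S$, so it is an inhibiting flow of value at most $\beta$.
\qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:ratio}\ }
Let $k$ be the largest size of a linked set. Any inner node of a shortest $st$-path forms a linked set, so $k\ge1$.

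{\it (Upper bound)} Let $\eta\le\eta'$. Let $\phi$ be a minimum inhibiting flow for $\eta'$, and let $T$ be the set of nodes that it saturates. If $F\subseteq T$ is independent and $\omega$ is an $st$-path, then $\omega\cap F$ is linked. Hence
\[
\eta(F)\le\eta'(F)=\sum_\omega\phi(\omega)\,|\omega\cap F|\le k\cdot\mi_{\eta'}.
\]
Theorem~\ref{thm:bound} gives $\mi_\eta\le k\cdot\mi_{\eta'}$.

{\it (Lower bound)} Let $F$ have size $k$, be an mvs and an antichain of $G[U]$, and lie on the $st$-path $\omega$ of $G$. Let $\eta$ be 1 on $F$, $k$ on $U\setminus F$, and 0 elsewhere. A flow of value less than $k$ saturates no node of $U\setminus F$ and misses some $v\in F$. Some $st$-path of $G[U]$ meets $F$ only in $v$, so this flow is not inhibiting. Thus $\mi_\eta\ge k$.

Obtain $\eta'$ by adding 1 on the inner nodes of $\omega\setminus F$. After one unit is sent along $\omega$, only the nodes of $U\setminus F$ have charge left. So this flow is inhibiting, and $\mi_{\eta'}=1$.
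\qed

\subsection{Proofs of Section \ref{sec:check}}

For a path $C$ and a node $a$ on it, $C[..a)$ and $C(a..]$ denote the parts strictly before and strictly after $a$. A square bracket next to a node includes that node.

A \emph{diamond} consists of four disjoint nonempty chordless paths: $K$ from $s$ to $s'$, $L$ from $t'$ to $t$, and two \emph{branches}, $C$ from $c$ to $c'$ and $D$ from $d$ to $d'$. The edges $(s',c)$, $(s',d)$, $(c',t')$ and $(d',t')$ must be present. Every other edge between different paths must go from $K$ to $\{c,d\}$ or from $\{c',d'\}$ to $L$. A branch is \emph{top-tight} if $s'$ is the only in-neighbor in $K$ of its first node. It is \emph{bottom-tight} if $t'$ is the only out-neighbor in $L$ of its last node.

\begin{lemma}
\label{lem:diamond}
A DAG with a linked pair has a diamond in which a node of one branch reaches, in $G$, a node of the other, some branch is top-tight, and some branch is bottom-tight.
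\end{lemma}

\begin{proof}
Let $\{a,b\}$ be linked. Choose a minimal $U$ such that $\{a,b\}$ is an mvs and an antichain of $H=G[U]$. In this proof, reachability refers to $H$. By minimality, every node of $H$ lies on an $st$-path of $H$.

The nodes other than $a,b$ split into the set $A$ of those that reach $a$ or $b$, and the set $B$ of those reached from $a$ or $b$. These sets are disjoint because $H$ is acyclic and $\{a,b\}$ is an antichain. Nodes of $A$ are reached from $s$ within $A$, and nodes of $B$ reach $t$ within $B$. So no edge goes from $A$ to $B$.

Let $A_0$ be the set of nodes that reach both $a$ and $b$, and $B_0$ the set of nodes reached from both. No edge enters $A_0$ or leaves $B_0$. The remaining nodes split into $R_a$, those comparable with $a$ only, and $R_b$, those comparable with $b$ only. Suppose that $(x,y)$ is an edge with $x\in R_a$ and $y\in R_b$. Then $a$ does not reach $x$ and $y$ does not reach $b$. So $x\in A$ and $y\in B$, which is impossible. By symmetry, no edge joins $R_a$ and $R_b$.

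Choose $s'\in A_0$ without out-neighbors in $A_0$. It has out-neighbors in both $R_a$ and $R_b$. Let $K$ be a shortest path from $s$ to $s'$, and define $t'$ and $L$ symmetrically. Let $C$ be a shortest path within $R_a$ from an out-neighbor of $K$ to an in-neighbor of $L$. It exists because $s'$ reaches $a$ and $a$ reaches $t'$. It contains $a$, because $\{a,b\}$ is a separator. Define $D$ likewise within $R_b$.

By minimality, these four paths cover $H$. Since $C$ is shortest, edges from $K$ enter it only at $c$, and edges to $L$ leave it only at $c'$. In particular, $(s',c)$ and $(c',t')$ are edges. The same holds for $D$, so we have a diamond. Its branches contain $a$ and $b$, which are comparable in $G$. If neither branch were top-tight, we could delete $s'$ from $U$. If neither were bottom-tight, we could delete $t'$.
\qed
\end{proof}

\noindent
{\bf Proof of Theorem~\ref{thm:witness}\ }
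By Theorem~\ref{thm:ratio}, it suffices to compare witnesses with linked pairs.

{\it (If)} Given a witness, put $A=P\cup Y$ and $B=X\cup Q$. All nodes of $A\cup\{a,b\}$ reach $b$, and no node of $B$ does. By acyclicity and (W1), $a$ reaches no node of $A$. So $A$, $B$ and $\{a,b\}$ are disjoint. In the subgraph that they induce, $\{a,b\}$ is a separator by (W2) and is minimal by (W0). All out-neighbors of $a$ in this subgraph lie in $B$, so $\{a,b\}$ is an antichain of it. Since $a\leadsto b$, the pair is linked.

{\it (Only if)} Take the diamond of Lemma~\ref{lem:diamond}, with $C$ reaching $D$. Choose $a\in C$ and $b\in D$ with $a\leadsto b$, such that no node of $C(a..]$ reaches $b$ and $a$ reaches no node of $D[..b)$. Then
\begin{equation}
\label{eq:extract}
P=K\,C[..a),\qquad Y=D[..b),\qquad X=C(a..],\qquad Q=D(b..]\,L
\end{equation}
is a witness, with $p=s'$ and with $q$ any out-neighbor of $c'$ in $L$.
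\qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:frames}\ }
Call a witness \emph{simple} if $Y\in\ZZ$ or $X\in\ZZ$. A simple witness is a candidate of a frame of type 1 of $G$ or $G^r$. So assume that there is none; this assumption is invariant under reversal. Take the diamond of Lemma~\ref{lem:diamond}, and name its branches so that $C$ is top-tight.

\medskip\noindent
{\bf (i)} \emph{Let $Z$ be a path from $d$ to a node of $D$. Suppose that $c$ reaches no node of $Z$, and that $s'$ has no edge to $Z-d$. Then no edge goes from $K$ to $Z-d$.}

Otherwise, let $b$ be the last node of $Z-d$ with an in-neighbor $p\in K$. Then $p\ne s'$. Put $a=s'$, $P=K-s'$, $X=C$ and $q=t'$, and let $Y$ be empty. Let $Q$ be $Z(b..]$ followed by the rest of $D$ and by $L$. Conditions (W0) and (W1) hold by hypothesis. The path $P$ has no edge to $C$ by top-tightness, none to $Z(b..]$ by the choice of $b$, and none to the rest of $Q$ by the definition of a diamond. This is a simple witness, a contradiction.

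\medskip\noindent
{\bf (ii)} \emph{No node of $D$ reaches $C$, and $C$ is not bottom-tight.}

Let $e$ be the first node of the path $CL$ that is reached from $d$. If (ii) is false, then either $e\in C$, or $e=t'$ and $C$ is bottom-tight. In both cases,
\begin{equation}
\label{eq:jump}
\text{no edge goes from a node before $e$ to a node after $e$ on the path $KCL$.}
\end{equation}

Write $D=D^-D^+$, where $D^+$ consists of the nodes of $D$ reached from $c$. If $D^-$ is empty, take $b=d$ and let $a$ be the last node of $C$ that reaches $d$. Then (\ref{eq:extract}) is a simple witness. So $D^-$ has a last node $f$.

No node of $D^-$ is an in-neighbor of $e$. Indeed, such an edge would require $d'\in D^-$ and $e=t'$, and then neither branch would reach the other. Hence $Z=Z(s',e,d,f)$ exists and contains no in-neighbor of $e$. All its nodes reach $f$, so none is reached from $c$, and (i) applies to $Z$. Let $v$ be the first node of $Z$ with an out-neighbor in $C\cup D^+\cup L$. It exists because $f$ has one.

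Suppose first that $v$ has no out-neighbor in $CL$. Let $b$ be its last out-neighbor on $D^+$, and let $a$ be the last node of $C$ that reaches $b$. Put $p=s'$, $q=t'$ and
\[
P=K\,C[..a),\qquad Y=Z[..v],\qquad X=C(a..],\qquad Q=D(b..]\,L.
\]
Conditions (W0) and (W1) are immediate. Condition (W2) holds for $P$ by the definition of a diamond, and for $Y$ by the choice of $v$ and $b$. This witness is simple, a contradiction.

So $v$ has an out-neighbor $q$ on $CL$. Since $d\leadsto q$ and $q\ne e$, the node $q$ comes after $e$. Let $b=e$, and let $a$ be the last node of $Z[..v]$ that reaches $e$. Then $(a,b)\notin E$. Put $p=s'$ and
\[
P=K\,Z[..a),\qquad Y=(CL)[..e),\qquad X=Z(a..v],\qquad Q=(CL)(e..].
\]
Condition (W0) is clear, and (W1) follows from the choice of $e$ and $a$. For (W2):
\begin{itemize}
\item $K\cup Y$ has no edge to $Q$, by (\ref{eq:jump});
\item $K$ has no edge to $X$, by (i);
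\item $Y$ has no edge to $X$, because $c$ does not reach $Z$;
\item $Z[..a)$ has no edge to $X$, because $Z$ is chordless, and none to $Q$, by the choice of $v$.
\end{itemize}
This witness is simple too. The contradiction proves (ii).

\medskip\noindent
{\bf (iii)} \emph{Some frame of type 2 contains a witness.}

By (ii) and Lemma~\ref{lem:diamond}, $C$ reaches $D$ and $D$ is bottom-tight. Let $a$ be the last node of $C$ that reaches $D$, and let $b$ be the first node of $D$ reached from $a$. Take the witness (\ref{eq:extract}), with $q$ the last out-neighbor of $c'$ on $L$.

If $a=c'$, let $Z$ be empty. Otherwise let $a^+$ follow $a$ on $C$, and put $Z=Z(t,t',a^+,c')$. This path exists, because $C(a..]$ meets its requirements. No node of $Z$ reaches $d'$, and $Z-c'$ has no edge to $t'$. In $G^r$ the branch $D$ is top-tight, so (i) applies there with the branches exchanged. It shows that $Z-c'$ has no edge to $L$.

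In both cases $aZq$ is a path, $aZ$ ends in $z=c'$, and $aZ$ has no edge to $L(q..]$. All nodes of $X$ reach $c'$. No node of $Y$ reaches $c'$, by (ii). No node of $Y$ is an in-neighbor of $q$, because $d'\notin Y$. These are the restrictions of type 2.
\qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:fail}\ }
Consider (R3), where $(u,w)\notin E$. If $\chi(A-u,B-w)=0$, both sides vanish. Otherwise $\chi(A,B)=\chi(A-u,B)\,\chi(A,B-w)$, and the rule is false only if both factors are 0. So a failure of (R3) means that
\begin{equation}
\label{eq:corner}
\chi(A-u,B-w)=1,\quad u\text{ has an edge to }B-w,\quad A-u\text{ has an edge to }w.
\end{equation}
There are three cases. We mark the components of the new witness with a tilde. In each case $\tilde a=u$ and $\tilde b=w$. We have $u\leadsto w$, through $a$ or $b$, and $(u,w)\notin E$.

\medskip\noindent
\emph{Case 1: (R3) fails and $u$ is taken from $P$.} This is the only case for frames of type 1. Here $A$ is a prefix of $P$, and $w$ is the earliest node of $B$. The node $q$ is never removed while part of $X$ is left. So every node of $B-w$ reaches $t$ within $B-w$, and $w$ has an out-neighbor in $B-w$.

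Let $\tilde P=A-u$, let $\tilde p$ be an in-neighbor of $w$ on it, and let $\tilde Y$ be empty. Let $\tilde Q$ be a path in $B-w$ from an out-neighbor of $w$ to $t$. Follow a path in $B-w$ from an out-neighbor of $u$ to $t$. Let $\tilde q$ be its first node on $\tilde Q$, and $\tilde X$ the part before $\tilde q$. The nodes of $\tilde X$ come after $w$ in the order, which gives (W1). Condition (W2) follows from (\ref{eq:corner}). Moreover, $\tilde a=u$ strictly precedes $a$.

\medskip
In the other two cases, the frame has type 2 and $u$ is taken from $Y$. Then $A$ still contains all of $P$, and $B$ contains $q$. Since $u$ does not reach $z$, it reaches no node of $P$, $X$ or $aZ$. By acyclicity, it reaches no node of $A-u$. We take $\tilde P=P[..p]\,Y[..u)$ and $\tilde Q=Q(w..]$, and we let $\tilde X$ be empty.

\medskip\noindent
\emph{Case 2: (R3) fails and $u$ is taken from $Y$.} By (\ref{eq:corner}), $u$ has an out-neighbor $\tilde q$ in $B-w$. It is not in $X$, so it lies on $\tilde Q$. Take a path in $A-u$ from $s$ to an in-neighbor of $w$. Let $\tilde p$ be its last node on $\tilde P$, and $\tilde Y$ the part after $\tilde p$. Then (W1) holds because $\tilde Y\subseteq A-u$, and (W2) follows from (\ref{eq:corner}).

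\medskip\noindent
\emph{Case 3: (R1) fails.} Then $w=q$, $\chi(A-u,B)=1$, and $u$ has an out-neighbor $\tilde q\in B$. This node is not in $X$, and it differs from $q$ by the restrictions of the frame. So $\tilde q\in\tilde Q$. Put $\tilde p=p$ and $\tilde Y=P(p..]\,a\,Z$. Then $\tilde p\tilde Yq$ is a path, and $u$ reaches no node of $\tilde Y$. No edge goes to $\tilde Q$ from $A-u$, since $\chi(A-u,B)=1$. No edge goes to $\tilde Q$ from $aZ$, by the restrictions of the frame. So (W2) holds.
\qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:poly}\ }
We first justify the recurrence on states. In a frame, each variable path ranges over all paths between fixed ends in a fixed subgraph. Indeed, (W1) and the restrictions only forbid nodes. Passing through $p$ or $q$ is enforced by deleting the edges that jump over that node in the topological order.

Hence the remainders with a given state are all the combinations of prefixes and suffixes, in these subgraphs, with the recorded ends. Their number is a product of path counts, which handles (R0). Removing $u$ maps them bijectively onto the remainders of the states in which $u$ is replaced by a possible previous node, or by $\bot$ if $u$ can be first. The same holds for $w$, which is removed from both $X$ and $Q$ if both begin with it. So each term of a rule, summed over a state, is a sum over $O(n^3)$ other states. The running time follows as in Section~\ref{sec:check}.

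Suppose that $G$ is not fragile. By Theorem~\ref{thm:witness}, neither $G$ nor $G^r$ has a witness. By Theorem~\ref{thm:fail}, no rule fails. So every value is a number of witnesses, namely 0.

Suppose that $G$ is fragile. If some witness has $Y$ empty, choose one whose node $a$ is earliest. It is a candidate of a frame of type 1 with $Z$ empty. By Theorem~\ref{thm:fail} and the choice of $a$, no rule fails in this frame. So its value is exact and positive. If some witness has $X$ empty, argue in the same way in $G^r$. Otherwise, by Theorem~\ref{thm:fail}, no rule fails in any frame of $G$ or $G^r$. Then Theorem~\ref{thm:frames} gives a frame with positive value.
\qed

\subsection{Proofs of Section \ref{sec:hard}}

Take a CNF formula with $n$ variables and $m$ nonempty clauses. Consider the layers
\[
\{s\},\ V_1,\dots,V_n,\ M,\ O_1,\dots,O_m,\ \{t\},
\]
with all edges from each layer to the next. The layer $V_i$ consists of the two literals of the $i$-th variable. The layer $O_j$ has a node for each occurrence of a literal in the $j$-th clause. The layer $M$ is specified below. A \emph{conflict} consists of a literal in some $V_i$ and an occurrence of its negation in some $O_j$. The formula is satisfiable if and only if one can choose a node from every $V_i$ and every $O_j$ without conflicts.

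\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:hardratio}\ }
By Theorem~\ref{thm:ratio}, a linked triple together with its set $U$ certifies $\rho(G)>2$. So the problem is in NP.

Let $k\geq5$ be the number of nodes outside $M$, and let $M$ be a directed path with $2k-1$ nodes. For every conflict, add an edge from the literal to the occurrence. The result is a DAG with $3k-1$ nodes.

If the formula is satisfiable, let $U$ consist of a choice without conflicts and of the $k$ odd-numbered nodes of $M$. These $k$ nodes form an mvs and an antichain of $G[U]$, and they lie on one path of $G$. So $\rho(G)\ge k\ge|V|/3$.

Suppose that the formula is unsatisfiable, and let $F$ be linked, with associated set $U$. Every $v\in F$ has an $st$-path $\omega_v$ in $G[U]$ that meets $F$ only in $v$. If $v\in M$, then $\omega_v$ visits all layers and so contains a conflict. The edge of this conflict gives an $st$-path of $G[U]$ that avoids $F$. Hence $F\cap M=\varnothing$.

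Suppose that $F$ contains distinct nodes $u\in V_i$ and $v\in V_j$. They lie on one path, so we may assume $i<j$. The path $\omega_v$ visits $V_{i+1}$, so $u$ reaches $v$ in $G[U]$, which is impossible. Symmetrically, $F$ has at most one node in the layers $O_j$. So $|F|\le2$, and $\rho(G)\le2$.
\qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:hardcyclic}\ }
Let $M$ be a single node $h$. For every conflict, add an edge from the occurrence back to the literal. There is at least one such edge, and $\{h\}$ is a separator.

Suppose that the formula is satisfiable. Then some $st$-path induces no edges besides its own. Let $\eta$ be 2 on its inner nodes and 0 elsewhere, so that $\mi_\eta=2$. Let $\omega$ be an $st$-walk with exactly one backward edge; it visits $h$ twice. Let $\eta'(v)$ be the larger of $\eta(v)$ and the number of visits of $\omega$ to $v$. One unit along $\omega$ saturates $h$. So $\mi_{\eta'}=1$, and the graph is fragile.

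Suppose that the formula is unsatisfiable, and let $\eta$ be a charge that is not dead. Let $\omega$ be a longest $st$-walk along which one unit can be sent. If this flow were not inhibiting, some $st$-path would have only unsaturated inner nodes. That path visits $h$ once, so it takes one node from each layer and contains a conflict. The edge of the conflict closes a simple cycle through $h$ on unsaturated nodes. Inserting this cycle into $\omega$ gives a longer feasible walk, a contradiction. So $\mi_\eta$ is 0 for dead charges and 1 for all others, and the graph is not fragile.
\qed

\subsection{Proofs of Section \ref{sec:compare}}

\noindent
{\bf Proof of Theorem~\ref{thm:compare}\ }
If $G$ is not weak, then $\mi_\eta=\ma_\eta$ for all $\eta$, and $\ma_\eta$ is monotone. So $G$ is not fragile. With unit charges, $W$ has $\mi_\eta=1$ and $\ma_\eta=2$. Its two inner nodes are adjacent, so it has no linked pair.

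Let $G$ be a vulnerable DAG. Take a subgraph homeomorphic to $W$, and let $u,v$ be its nodes corresponding to those of Fig.~\ref{fig:ex}(b). Add a path from $s$ to its source and a path from its sink to $t$. By acyclicity, these paths meet it only at their ends. The subdivision of the resulting subgraph is induced in $G^\circ$. Delete the interior of its path from $u$ to $v$, which is nonempty. Then $\{u,v\}$ is an mvs and an antichain of what remains. So it is linked in $G^\circ$, and $G^\circ$ is fragile.

Conversely, if $G^\circ$ is fragile, then it is weak and hence not series-parallel. Subdividing edges preserves being series-parallel. So $G$ is not series-parallel either, and therefore it is vulnerable.
\qed

\end{document}
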